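# Feature Regrouping Delays the Duality Gap Test: Tight Bounds for Accelerated OSCAR

Claude

*Autonomous unpublished manuscript*

***Abstract*—The OSCAR solver of Zhong and Kwok combines FISTA with group merging, and certifies its output by a duality gap computed from the rescaled residual. Started from zero with a constant step, it reaches relative accuracy $\epsilon$ in $O(\sqrt{K/\epsilon})$ iterations, where $K$ is a normalized size of the solution. We show that this guarantee cannot be extended to the certificate. In the worst case, the gap test first succeeds after $\Theta((K/\epsilon)^{2/3})$ iterations. The lower bound holds for every fixed nonzero pair of regularization parameters, including the lasso, on standardized data with only $O(\log\log(K/\epsilon))$ features. The exponent is governed by changes in the group structure. With at most $m\ge24$ such changes, the smallest gap in $N$ iterations has worst-case order $KN^{-3/2-2^{-\Theta(m)}}$. Better scaling of the residual, keeping the best dual point, and averaging over $\sqrt N/2$ consecutive iterates all fail to remove the delay. The examples also prove that $N^{-3/2}$ is the exact worst-case order of FISTA's smallest subgradient norm.**

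***Index Terms*—Accelerated gradient methods, duality gap, feature grouping, lower bounds, stopping criteria.**

## I. Introduction

Sparse regression models are usually fitted by iterative methods. Since the optimal value is unknown, a solver must both find an accurate solution and recognize that it has done so. The usual tool for the second task is a duality gap, whose dual point is the current residual scaled down until it is feasible [4]–[6].

Zhong and Kwok [1] took this approach for OSCAR [2], a regularizer that selects features and ties their coefficients into groups. They compute both the proximal step and the dual norm in $O(d\log d)$ time for $d$ features. With FISTA [3] and $n$ samples, this gives an $\epsilon$-optimal solution in $O(d(n+\log d)/\sqrt\epsilon)$ time. That bound concerns the first task. It leaves open how long the solver runs before its gap test succeeds.

In this paper, we determine that time. After $N$ iterations the relative objective error is $O(K/N^2)$, with $K$ defined in (3). We construct standardized data on which all of the first $N$ relative gaps are $\Omega(K/N^{3/2})$, and this order is the largest possible.

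The construction uses the group merging step. Two coefficients approach each other slowly, are merged for a few iterations, and separate. The collision starts a fast oscillation that carries little energy but keeps the residual infeasible for a long time. Suitably timed, $O(\log\log N)$ collisions keep the gap open throughout. Conversely, we prove that every run attaining the worst-case order changes its group structure $\Omega(\log\log N)$ times.

The results concern FISTA from zero, with a constant step and no restart. As usual for worst-case bounds, the data depend on $N$. Section II fixes notation and reviews earlier work, Section III states the bounds and the construction, and Section IV concludes. Proofs are collected in the Appendix.

## II. Related Work

### A. OSCAR and Its Solver

Given nonzero $\mathbf X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$, OSCAR minimizes $F=f+r$, where

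$$f(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|^2,\qquad r(\boldsymbol\beta)=\lambda_1\|\boldsymbol\beta\|_1+\lambda_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}$$

and $\lambda_1,\lambda_2\ge0$. Let $w_i=\lambda_1+(d-i)\lambda_2$ and assume $w_1>0$. Then $r(\boldsymbol\beta)$ is the largest inner product of $\boldsymbol\beta$ with a signed permutation of $\mathbf w$. Its dual norm is [1, Prop. 6]

$$r^*(\boldsymbol\gamma)=\max_j\frac{\text{sum of the } j \text{ largest } |\gamma_i|}{w_1+\dots+w_j}.\tag{1}$$

Let $L=2\|\mathbf X\|^2$. FISTA starts from $\hat{\boldsymbol\beta}^1=\boldsymbol\beta^0=\mathbf 0$ and iterates

$$\boldsymbol\beta^t=\operatorname{prox}_{r/L}\big(\hat{\boldsymbol\beta}^t-\nabla f(\hat{\boldsymbol\beta}^t)/L\big),\qquad \hat{\boldsymbol\beta}^{t+1}=\boldsymbol\beta^t+\theta_t(\boldsymbol\beta^t-\boldsymbol\beta^{t-1}).\tag{2}$$

Here $\tau_1=1$, $\tau_{t+1}=(1+\sqrt{1+4\tau_t^2})/2$ and $\theta_t=(\tau_t-1)/\tau_{t+1}$. We also set $\tau_0=\theta_0=0$. For a minimizer $\boldsymbol\beta^*$, write

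$$F^*=F(\boldsymbol\beta^*),\qquad R=\|\boldsymbol\beta^*\|,\qquad K=LR/w_1.\tag{3}$$

### B. Gap Test

The dual problem maximizes $D(\boldsymbol\alpha)=-\frac14\|\boldsymbol\alpha\|^2-\boldsymbol\alpha^T\mathbf y$ subject to $r^*(\mathbf X^T\boldsymbol\alpha)\le1$. The dual point and relative gap used in [1] are

$$\boldsymbol\alpha(\boldsymbol\beta)=\frac{2(\mathbf X\boldsymbol\beta-\mathbf y)}{\max\{1,r^*(\nabla f(\boldsymbol\beta))\}},\qquad \Delta(\boldsymbol\beta)=1-\frac{D(\boldsymbol\alpha(\boldsymbol\beta))}{F(\boldsymbol\beta)}.$$

The *gap test* succeeds when $\Delta(\boldsymbol\beta^t)\le\epsilon$. The experiments in [1] also use an iteration cap and a test on the change in objective, neither of which certifies accuracy.

### C. Known Rates

Massias *et al.* [6] observed empirically that rescaled residuals give loose gaps for the lasso. The closest theory concerns gradient norms. For Nesterov's method and several versions of FISTA, the smallest gradient or gradient mapping norm in $N$ iterations is $O(N^{-3/2})$ [7]–[10]. Numerical worst-case computations over general convex functions support this order [8], [11]. We know of no matching lower bound for FISTA proved for all large $N$, in particular for least squares with a fixed regularizer. The order $N^{-2}$ is available if one changes the method [12] or averages the dual points [13].

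Our proofs use several existing ideas. The view of acceleration as a damped oscillator, with amplitude decaying as $t^{-3/2}$, is from [14]. Impacts in inertial dynamics with nonsmooth potentials are studied in [16], and the linear phases of FISTA in [15]. The transformation in Lemma 1 is a standard device for perturbed difference equations [17].

## III. Worst Case of the Gap Test

Throughout, $c$, $C$ and the constants in $O(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ are positive and absolute. Unindexed constants may change from line to line.

### A. Upper Bounds

We begin with a routine consequence of the analysis in [3], in the spirit of [7]–[10].

*Proposition 1:* For every $\boldsymbol\beta$ and $\mathbf e\in\partial F(\boldsymbol\beta)$, we have $\Delta(\boldsymbol\beta)\le2\sqrt2\|\mathbf e\|/w_1$. Moreover,

$$\frac{F(\boldsymbol\beta^N)-F^*}{F^*}\le\frac{3K}{N^2},\qquad \min_{1\le t\le N}\operatorname{dist}(\mathbf 0,\partial F(\boldsymbol\beta^t))\le\frac{\sqrt{12}\,LR}{N^{3/2}},\qquad \min_{1\le t\le N}\Delta(\boldsymbol\beta^t)\le\frac{10K}{N^{3/2}}.$$

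*Definition 1:* A *regrouping* occurs at iteration $t\ge2$ if $\partial r(\boldsymbol\beta^t)\ne\partial r(\boldsymbol\beta^{t-1})$.

A regrouping requires a change in the signs of the coefficients, in their groups of equal magnitude, or in the order of those groups. Runs with few regroupings have a better exponent.

*Theorem 1:* If at most $m$ regroupings occur in the first $N$ iterations, then

$$\min_{1\le t\le N}\Delta(\boldsymbol\beta^t)\le CK\,N^{-3/2-4^{-m-2}}.$$

### B. Group Merging as a Collision

The lower bound is built from a simpler iteration, which the OSCAR solver can simulate exactly.

*Definition 2:* A *wall system* in $\mathbb R^k$ consists of a symmetric matrix $\mathbf 0\prec\mathbf M\preceq\mathbf I$, a target $\mathbf z^*$, and walls $g_i>|z_i^*|$. From $\mathbf z^0=\mathbf z^{-1}=\mathbf 0$, it iterates

$$\begin{aligned}\hat{\mathbf z}^{t+1}&=\mathbf z^t+\theta_t(\mathbf z^t-\mathbf z^{t-1}),&\tilde{\mathbf z}^{t+1}&=\hat{\mathbf z}^{t+1}+\mathbf M(\mathbf z^*-\hat{\mathbf z}^{t+1}),\\ \mathbf o^{t+1}&=(\tilde{\mathbf z}^{t+1}-\mathbf g)_+,&\mathbf z^{t+1}&=\tilde{\mathbf z}^{t+1}-\tfrac12\mathbf o^{t+1}.\end{aligned}$$

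We call $\mathbf o^t$ the *overshoot*. Coordinate $i$ is *free* at time $t$ if $|z_i^t|<g_i$.

Each coordinate is represented by a *quadruple* of consecutive features. Let $d=4k$, $n=d+1$ and $L=16n/7$. Let the $i$th column of $\mathbf B\in\mathbb R^{d\times k}$ equal $\frac12(1,-1,-1,1)^T$ on quadruple $i$ and zero elsewhere. Define $\mathbf p\in\mathbb R^d$ on quadruple $i$ by

$$\begin{cases}g_i(5,4,3,2)+\big(6\sum_{l>i}g_l\big)(1,1,1,1),&\lambda_2>0,\\ \frac12g_i(1,1,1,1),&\lambda_2=0.\end{cases}$$

Choose $\mathbf Q\in\mathbb R^{n\times d}$ with orthonormal columns orthogonal to the all-ones vector, and set

$$\mathbf H=\mathbf I-\mathbf B(\mathbf I-\mathbf M)\mathbf B^T,\quad \mathbf X=\sqrt{L/2}\,\mathbf Q\mathbf H^{1/2},\quad \boldsymbol\beta^*=\mathbf p+\mathbf B\mathbf z^*,\quad \mathbf y=\mathbf X(\boldsymbol\beta^*+\mathbf w/L).\tag{4}$$

Let $\lambda=\lambda_2$ if $\lambda_2>0$, and $\lambda=\lambda_1$ otherwise.

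*Proposition 2:* Suppose that $M_{ii}=1/2$, $z_i^t>-g_i$ and $o_i^t\le\min\{g_i,2\lambda/L\}$ for all $i,t$. Then the data (4) are centered, the columns of $\mathbf X$ have unit variance, $L=2\|\mathbf X\|^2$, and $\boldsymbol\beta^*$ is the unique minimizer. For $t\ge1$, the iterates (2) satisfy

$$-\nabla f(\boldsymbol\beta^t)=\mathbf w+L\mathbf B\mathbf M(\mathbf z^*-\mathbf z^t)-L\boldsymbol\pi^t.\tag{5}$$

Here $\boldsymbol\pi^t$ vanishes on the quadruples of free coordinates and, if $\lambda_2>0$, sums to zero on every quadruple. If all coordinates are free at time $t$, then $\partial r(\boldsymbol\beta^t)=\{\mathbf w\}$.

It remains to keep the force $\mathbf M(\mathbf z^*-\mathbf z^t)$ large. One oscillation is not enough, since it passes through zero. We use two, started a quarter period apart. For a horizon $N$, let $I_t$ be the set of integers in $[\max\{1,t-\sqrt N/2\},\,t]$.

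*Proposition 3:* There is a constant $C_1\ge1$ such that, for all large $N$ and every $S\ge N^{3/5}$, there are two wall systems in $\mathbb R^2$ with the following properties.

1. In each system, $1/2\le g_i\le2$, $z_i^t>-g_i$ and $o_i^t=O(1/S)$. Both coordinates are free outside one set of five consecutive iterations.
2. Let $1\le t\le S/2$ or $C_1S\le t\le N$. In one of the systems, both coordinates are free throughout $I_t$, and every $\bar{\mathbf z}\in\operatorname{conv}\{\mathbf z^{t'}:t'\in I_t\}$ satisfies

$$\|\mathbf M(\mathbf z^*-\bar{\mathbf z})\|_\infty\ge\begin{cases}cS^{-2},&t\le S/2,\\ c\,(S/N)^{1/2}\,t^{-3/2},&C_1S\le t\le N.\end{cases}$$

### C. Lower Bound

Algorithm 1 combines these pairs at different time scales. Step 2b makes the columns standardized without changing the dynamics.

**Algorithm 1** Construction of the data, given $\lambda_1,\lambda_2,N,J$

1. Set $d=32J+36$, $L=16(d+1)/7$, $\Lambda=dw_1/L$ and $\Gamma=2N^{2^{-J}}$. Set $S_0=N^{2/3}$ and $S_j=\max\{N\Gamma^{1-2^j},N^{3/5}\}$ for $1\le j\le J$.
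2. For each *stage* $j=0,\dots,J$:
   - a) Take the two systems of Proposition 3 with $S=S_j$. Multiply their targets and walls by $2^{-j}\Lambda$.
   - b) Duplicate the target and walls of each system. With $\mathbf E=\operatorname{diag}(1-M_{ii})$, replace its matrix by $\frac12\begin{bmatrix}\mathbf M+\mathbf E&\mathbf M-\mathbf E\\ \mathbf M-\mathbf E&\mathbf M+\mathbf E\end{bmatrix}$.
3. Form the direct sum of the one-dimensional system $(M,z^*,g)=(1/2,0,\Lambda)$ and stages $0,\dots,J$, in this order.
4. Output the data (4).

*Theorem 2:* Fix $\lambda_1,\lambda_2\ge0$, not both zero. Let $N$ be sufficiently large in terms of $\lambda_1,\lambda_2$, and let $J$ be an integer with $1\le J\le\lceil\log_2\log_2N\rceil$. Algorithm 1 gives centered, standardized data with $d=32J+36$, $n=d+1$ and $K=\Theta(d)$, on which FISTA makes at most $12(J+1)$ regroupings and

$$\Delta(\boldsymbol\beta^t)\ge cK\,N^{-3/2-2^{-J}}\qquad\text{for all }1\le t\le N.\tag{6}$$

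More generally, let $1\le t\le N$ and $\bar{\boldsymbol\beta}\in\operatorname{conv}\{\boldsymbol\beta^{t'}:t'\in I_t\}$. Every dual feasible multiple $\boldsymbol\alpha$ of $\mathbf X\bar{\boldsymbol\beta}-\mathbf y$ satisfies

$$D(\boldsymbol\alpha)\le\big(1-cK\,N^{-3/2-2^{-J}}\big)F^*.\tag{7}$$

Since (7) bounds the dual value itself, it also applies when the best such dual point is paired with any primal point. Taking $J=2$ shows that 100 features, with bounded $K$, already force $\Omega(\epsilon^{-4/7})$ iterations. For the largest $J$ we have $N^{2^{-J}}\le2$. Comparing with Proposition 1 and Theorem 1 then gives the following.

*Corollary 1:* Fix $\lambda_1,\lambda_2\ge0$, not both zero, and let $x$ and $N$ be large.

1. Over all data and tolerances with $K/\epsilon\le x$, the worst-case number of iterations until the gap test succeeds is $\Theta(x^{2/3})$.
2. The worst-case value of $\min_{1\le t\le N}\operatorname{dist}(\mathbf 0,\partial F(\boldsymbol\beta^t))/(LR)$ is $\Theta(N^{-3/2})$.
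3. Over runs with at most $m\ge24$ regroupings, the worst-case value of $\min_{1\le t\le N}\Delta(\boldsymbol\beta^t)/K$ lies between $cN^{-3/2-2^{1-\lfloor m/12\rfloor}}$ and $CN^{-3/2-4^{-m-2}}$. Thus $\Theta(\log\log N)$ regroupings are necessary and sufficient to attain the order $N^{-3/2}$.

### D. Restoring the Accelerated Rate

Averaging over the whole run removes the delay. This is Nesterov's primal–dual idea [13], which we state in the present setting for comparison.

*Proposition 4:* Let $\bar{\boldsymbol\beta}^N=\tau_N^{-2}\sum_{t=1}^N\tau_t\hat{\boldsymbol\beta}^t$. Then $1-D(\boldsymbol\alpha(\bar{\boldsymbol\beta}^N))/F(\boldsymbol\beta^N)\le12K/N^2$.

## IV. Conclusion

The solver of [1] finds an accurate solution in $O(\sqrt{K/\epsilon})$ iterations, but its gap test needs $\Theta((K/\epsilon)^{2/3})$ in the worst case. A doubly logarithmic number of regroupings is necessary and sufficient for the full delay. A certificate at the accelerated rate therefore needs a different dual point or a different iteration, and one running average suffices. We have not optimized the constants, and make no claim about how often the delay occurs on typical data.

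## Appendix

We use $\tau_t^2-\tau_t=\tau_{t-1}^2$ and $\tau_t\ge(t+1)/2$. Since $\tau_{t+1}=\tau_t+\frac12+O(1/t)$,

$$1-\theta_t=3/t+O(t^{-2}\log(t+1)).\tag{8}$$

Also, $\theta_t$ is nondecreasing, because $(\tau-1)/(1+\sqrt{1+4\tau^2})$ increases for $\tau\ge1$. As $r$ is a norm, $\boldsymbol\zeta\in\partial r(\boldsymbol\beta)$ means that $r^*(\boldsymbol\zeta)\le1$ and $\boldsymbol\zeta^T\boldsymbol\beta=r(\boldsymbol\beta)$. For arbitrary data, write $\mathbf H=2\mathbf X^T\mathbf X/L$, in agreement with (4).

### A. Proof of Proposition 1

Since $w_1+\dots+w_j\ge jw_1/2$, treating $j=1$ and $j\ge2$ separately in (1) gives

$$r^*(\boldsymbol\gamma)\le\sqrt2\|\boldsymbol\gamma\|/w_1.\tag{9}$$

By duality, $F^*\ge r(\boldsymbol\beta^*)\ge w_1R/\sqrt2$.

Let $\mathbf e=\nabla f(\boldsymbol\beta)+\boldsymbol\zeta$ with $\boldsymbol\zeta\in\partial r(\boldsymbol\beta)$, and let $s=1/\max\{1,r^*(\nabla f(\boldsymbol\beta))\}$. Then $1-s\le r^*(\mathbf e)$. Expanding $D$,

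$$F(\boldsymbol\beta)-D(\boldsymbol\alpha(\boldsymbol\beta))=(1-s)^2f(\boldsymbol\beta)+(1-s)r(\boldsymbol\beta)+s\,\mathbf e^T\boldsymbol\beta\le2r^*(\mathbf e)F(\boldsymbol\beta).$$

With (9), this proves the first claim.

By (2), $\mathbf G_t:=L(\hat{\boldsymbol\beta}^t-\boldsymbol\beta^t)=\nabla f(\hat{\boldsymbol\beta}^t)+\boldsymbol\zeta_t$ for some $\boldsymbol\zeta_t\in\partial r(\boldsymbol\beta^t)$. Hence $\mathbf e_t:=(\mathbf I-\mathbf H)\mathbf G_t\in\partial F(\boldsymbol\beta^t)$. The affine function

$$\ell_t(\mathbf x)=f(\hat{\boldsymbol\beta}^t)+\nabla f(\hat{\boldsymbol\beta}^t)^T(\mathbf x-\hat{\boldsymbol\beta}^t)+\boldsymbol\zeta_t^T\mathbf x$$

lies below $F$ and has gradient $\mathbf G_t$. Using $\mathbf 0\preceq\mathbf H\preceq\mathbf I$,

$$F(\boldsymbol\beta^t)=\ell_t(\hat{\boldsymbol\beta}^t)-\frac{\|\mathbf G_t\|^2}{L}+\frac{\mathbf G_t^T\mathbf H\mathbf G_t}{2L}\le\ell_t(\hat{\boldsymbol\beta}^t)-\frac{\|\mathbf G_t\|^2+\|\mathbf e_t\|^2}{2L}.$$

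Put $\boldsymbol\psi_0=\mathbf 0$ and $\boldsymbol\psi_t=\boldsymbol\beta^{t-1}+\tau_t(\boldsymbol\beta^t-\boldsymbol\beta^{t-1})$. Then $\tau_t^2\hat{\boldsymbol\beta}^t=\tau_{t-1}^2\boldsymbol\beta^{t-1}+\tau_t\boldsymbol\psi_{t-1}$ and $\boldsymbol\psi_t=\boldsymbol\psi_{t-1}-\tau_t\mathbf G_t/L$. Therefore, for every $\mathbf x$,

$$\tau_t^2F(\boldsymbol\beta^t)+\frac{\tau_t^2\|\mathbf e_t\|^2}{2L}\le\tau_{t-1}^2F(\boldsymbol\beta^{t-1})+\tau_t\ell_t(\mathbf x)+\frac L2\big(\|\boldsymbol\psi_{t-1}-\mathbf x\|^2-\|\boldsymbol\psi_t-\mathbf x\|^2\big).$$

Summing gives

$$\tau_N^2F(\boldsymbol\beta^N)+\sum_{t=1}^N\frac{\tau_t^2\|\mathbf e_t\|^2}{2L}+\frac L2\|\boldsymbol\psi_N-\mathbf x\|^2\le\sum_{t=1}^N\tau_t\ell_t(\mathbf x)+\frac L2\|\mathbf x\|^2.\tag{10}$$

Take $\mathbf x=\boldsymbol\beta^*$ and use $\sum_{t\le N}\tau_t=\tau_N^2$. We obtain $F(\boldsymbol\beta^N)-F^*\le2LR^2/N^2$ and $\sum_{t\le N}\tau_t^2\|\mathbf e_t\|^2\le L^2R^2$. The three bounds follow because $\sum_{t\le N}\tau_t^2\ge N^3/12$. ∎

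Inequality (10) also gives $\|\boldsymbol\psi_t-\boldsymbol\beta^*\|\le R$. As $\boldsymbol\beta^t$ is a convex combination of $\boldsymbol\beta^{t-1}$ and $\boldsymbol\psi_t$, it lies in the same ball. Thus

$$\|\boldsymbol\psi_t\|\le2R,\qquad\|\boldsymbol\beta^t-\boldsymbol\beta^{t-1}\|\le4R/t.\tag{11}$$

### B. Proof of Theorem 1

We first describe a single eigenmode.

*Lemma 1:* Let $0<\nu<1$, $\omega=\sqrt{\nu/(1-\nu)}$ and $\varphi=\arctan\omega$. Write $v_t=x_t-x_{t-1}$, and suppose that $x_{t+1}=(1-\nu)(x_t+\theta_tv_t)$ on a range of times starting at $T$. Put $Z_t=\omega x_t+\mathrm iv_t$. On this range,

$$v_{t+1}=\theta_tv_t-\omega^2x_{t+1},\qquad(1+\mathrm i\omega)Z_{t+1}=\omega x_t+\mathrm i\theta_tv_t,\tag{12}$$

$$|Z_{t+1}|^2\le|Z_t|^2-(1-\theta_t^2)v_t^2.\tag{13}$$

If $T\sqrt\nu$ exceeds an absolute constant, then, with a positive real factor $A_t=\Theta((T/t)^{3/2})$,

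$$Z_t=Z_T\,A_t\,(1+\mathrm i\omega)^{-(t-T)}\Big(1+O\big(1/(T\sqrt\nu)\big)\Big).\tag{14}$$

*Proof:* The recurrence reads $(1+\omega^2)x_{t+1}=x_t+\theta_tv_t$. This gives (12), and taking moduli gives (13).

Let $A_t=\prod_{l=T}^{t-1}(1+\theta_l)/2$, which has the stated order by (8). Set $Y_t=(1+\mathrm i\omega)^{t-T}Z_t/A_t$. Then (12) becomes

$$Y_{t+1}=Y_t+\kappa_t\overline{Y_t},\qquad\kappa_t=\frac{1-\theta_t}{1+\theta_t}\,e^{2\mathrm i\varphi(t-T)}.$$

The moduli $|\kappa_t|=O(1/t)$ decrease, and $\sin\varphi=\sqrt\nu$. Summation by parts shows that $\sigma_t=\sum_{l\ge t}\kappa_l$ satisfies $|\sigma_t|\le|\kappa_t|/\sqrt\nu$. Moreover,

$$Y_{t+1}+\sigma_{t+1}\overline{Y_{t+1}}=Y_t+\sigma_t\overline{Y_t}+\sigma_{t+1}\overline{\kappa_t}\,Y_t.$$

Summing this identity gives $|Y_t-Y_T|\le\frac{C}{T\sqrt\nu}\max_{T\le l\le t}|Y_l|$. When $T\sqrt\nu\ge2C$, the maximum is at most $2|Y_T|$, and (14) follows. ∎

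*Lemma 2:* Let $S,T$ be integers, with $S$ larger than an absolute constant and $T\ge4S$. If $\partial r(\boldsymbol\beta^t)$ is the same set for $S-1\le t\le T$, then

$$\|\mathbf G_T\|\le CLR\Big(\frac{\sqrt S}{T^2}+\frac1{ST}\Big).$$

*Proof:* Let $\mathcal V$ be the subspace orthogonal to all differences of elements of this set, and let $\mathbf P$ project onto it. The iterates in question lie in $\mathcal V$, and $\mathbf P\boldsymbol\zeta_t$ is constant. Hence, for $S\le t<T$,

$$\mathbf G_{t+1}/L=\mathbf P\mathbf H\mathbf P\hat{\boldsymbol\beta}^{t+1}+\text{constant}.$$

Use an orthonormal eigenbasis of $\mathbf P\mathbf H\mathbf P$ on $\mathcal V$. For an eigenvalue $\nu$, let $\gamma_t$ and $v_t$ be the coordinates of $\mathbf G_t/L$ and $\boldsymbol\beta^t-\boldsymbol\beta^{t-1}$. Then $\gamma_{t+1}=\theta_tv_t-v_{t+1}$.

If $\nu=1$, the coordinate of $\boldsymbol\beta^t$ is constant from time $S+1$, so $\gamma_T=0$. If $\nu=0$, then $\gamma_t$ is constant for $t>S$. Otherwise, a translate $x_t$ of the coordinate satisfies Lemma 1, and $\gamma_t=\omega^2x_t$ for $t>S$. Fix a large constant $C_0$, assume $S\ge2C_0$, and split the modes with $\nu<1$ into two classes.

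1) $\sqrt\nu<C_0/S$. Here $\gamma_{t+1}-\gamma_t=\omega^2v_{t+1}$ with $\omega^2=O(S^{-2})$. By (11), the vector of these $\gamma$-coordinates varies by $O(R/(ST))$ over the last $S$ iterations. Also,

$$\sum_{t=T-S}^{T-1}\gamma_{t+1}=v_{T-S}-v_T-\sum_{t=T-S}^{T-1}(1-\theta_t)v_t,$$

so its average over these iterations has norm $O(R/(ST))$. The same bound therefore holds at time $T$.

2) $\sqrt\nu\ge C_0/S$. Modes with $Z_S=0$ contribute nothing. For the others, (14) gives $\arg Z_t=\arg Z_S-(t-S)\varphi+O(1/C_0)$. The average of $e^{2\mathrm i\varphi t}$ over $S$ consecutive times has modulus at most $1/C_0$, and $|Z_t|$ is nonincreasing. Thus

$$\frac1S\sum_{t=S}^{2S-1}v_t^2\ge\Big(\frac12-O(1/C_0)\Big)|Z_{2S}|^2\ge\frac14|Z_{2S}|^2.$$

By (11), the sum of $|Z_{2S}|^2$ over these modes is $O(R^2/S^2)$. Apply (14) from time $2S$, and use $(1+\omega^2)^{T-2S}\ge\omega^2T/2$. This gives

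$$|\gamma_T|\le\omega|Z_T|\le CT^{-1/2}(S/T)^{3/2}|Z_{2S}|.$$

These modes therefore contribute $O(R\sqrt S/T^2)$ in norm. ∎

To prove the theorem, let $\eta=4^{-m-2}$. If $N^\eta$ is below a suitable absolute constant, Proposition 1 suffices. Otherwise, define

$$a_j=\tfrac23\eta(4^j-1),\qquad n_j=N^{1-a_j},\qquad 0\le j\le m+1.$$

Then $a_{j+1}=4a_j+2\eta$ and $a_{m+1}\le1/6$. One of the $m+1$ intervals $(n_{j+1},n_j]$ contains no regrouping. Since $n_j/n_{j+1}\ge N^{2\eta}$ and $n_{j+1}\ge N^{5/6}$, Lemma 2 applies with $S=\lfloor n_{j+1}\rfloor+1$ and $T=\lfloor n_j\rfloor$. It gives

$$\|\mathbf e_T\|\le\|\mathbf G_T\|\le CLR\big(N^{-3/2-a_{j+1}/2+2a_j}+N^{-5/3}\big)\le CLR\,N^{-3/2-\eta}.$$

The first claim of Proposition 1 finishes the proof. ∎

### C. Proof of Proposition 2

We have $\mathbf B^T\mathbf B=\mathbf I$. Also $\mathbf B^T\mathbf p=\mathbf B^T\mathbf w=\mathbf 0$, because both vectors are arithmetic progressions on each quadruple. The matrix $\mathbf H$ is positive definite, with norm 1 and diagonal entries $7/8$. So the columns of $\mathbf X$ have squared norm $n$, and $2\|\mathbf X\|^2=L$. Centering follows from the choice of $\mathbf Q$. Since $\mathbf H\mathbf w=\mathbf w$,

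$$\nabla f(\boldsymbol\beta)=L\mathbf H(\boldsymbol\beta-\boldsymbol\beta^*)-\mathbf w.\tag{15}$$

Let $\mathcal C=\{\beta_1\ge\dots\ge\beta_d\ge0\}$ if $\lambda_2>0$, and $\mathcal C=\mathbb R_+^d$ otherwise. On $\mathcal C$ we have $r(\boldsymbol\beta)=\mathbf w^T\boldsymbol\beta$. Consider quadruple $i$ of $\mathbf p+\mathbf B\mathbf z$, where $|z_l|\le2g_l$ for all $l$.

- If $\lambda_2>0$, its successive differences are $g_i+z_i$, $g_i$ and $g_i-z_i$. Its entries lie in $[g_i+6\sum_{l>i}g_l,\ 6\sum_{l\ge i}g_l]$, so they exceed zero and all later entries by at least $g_i$.
- If $\lambda_2=0$, it equals $\frac12(g_i+z_i,\ g_i-z_i,\ g_i-z_i,\ g_i+z_i)$.

Thus $\mathbf p+\mathbf B\mathbf z$ is interior to $\mathcal C$ when all $|z_i|<g_i$, and there $\partial r=\{\mathbf w\}$. By (15) and strict convexity, $\boldsymbol\beta^*$ is the unique minimizer.

We show by induction that $\mathbf B^T\boldsymbol\beta^t=\mathbf z^t$, which holds at $t=0$. If it holds before time $t$, then $\mathbf B^T\hat{\boldsymbol\beta}^t=\hat{\mathbf z}^t$. By (15), the input of the proximal step is $\mathbf p+\mathbf B\tilde{\mathbf z}^t+\mathbf w/L$. Define $\mathbf a$ on quadruple $i$ as

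$$\tfrac12o_i^t(0,0,1,-1)\ \text{ if }\lambda_2>0,\qquad\tfrac12o_i^t(0,1,1,0)\ \text{ if }\lambda_2=0.$$

The point $\boldsymbol\beta=\mathbf p+\mathbf B\tilde{\mathbf z}^t+\mathbf a$ lies in $\mathcal C$. It is the output of the proximal step provided that $\mathbf w-L\mathbf a\in\partial r(\boldsymbol\beta)$.

If $\lambda_2>0$, the last two entries of every quadruple with $o_i^t>0$ are tied. Swapping the corresponding weights, in any collection of these quadruples, gives a subgradient. Since $Lo_i^t/2\le\lambda_2$, the vector $\mathbf w-L\mathbf a$ is a convex combination of these subgradients. If $\lambda_2=0$, the two middle entries of such a quadruple are zero, and $\lambda_1-Lo_i^t/2\in[0,\lambda_1]$.

So $\boldsymbol\beta^t=\boldsymbol\beta$ in both cases. As $\mathbf B^T\mathbf a=-\mathbf o^t/2$, the induction is complete. Finally, $\boldsymbol\beta^t=\mathbf p+\mathbf B\mathbf z^t+\boldsymbol\pi^t$ with $\boldsymbol\pi^t=(\mathbf I-\mathbf B\mathbf B^T)\mathbf a$. A free coordinate has no overshoot, so $\boldsymbol\pi^t$ has the stated properties. Substituting into (15) gives (5). ∎

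### D. Proof of Proposition 3

Here $o(1)$ refers to $N\to\infty$, uniformly in $S\ge N^{3/5}$. Let $a=4/\sqrt{17}$, $b=1/\sqrt{17}$, $\mathbf u=(a,-b)^T$ and $\mathbf q=(b,a)^T$. Both systems have

$$\mathbf M=\frac{\mathbf u\mathbf u^T}{S^2+1}+\frac{\mathbf q\mathbf q^T}{N+1},\qquad\mathbf z^*=\mathbf u,\qquad g_2=1.$$

They differ only in $g_1$. Write $\mathbf z^t-\mathbf z^*=u_t\mathbf u+q_t\mathbf q$, so that $u_0=-1$ and $q_0=0$. Without overshoot, the slow mode $u_t$ obeys Lemma 1 with $\omega=1/S$, and the fast mode $q_t$ obeys it with $\omega=N^{-1/2}$. Let $v_t,Z_t$ refer to the slow mode, and let $\hat Z_t$ be the complex variable of the fast mode.

*1) Placing the wall.* First ignore the walls, so that $q_t=0$. By (13), $|Z_t|\le1/S$. Hence $|u_t|\le1$ and $u_t\le-1+t/S$. By (8) and (12), for $t\ge\lfloor S/2\rfloor$,

$$|Z_{t+1}-Z_t|=O(S^{-2}),\qquad|Z_{t+1}|\ge(1-O(1/S))|Z_t|.\tag{16}$$

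Since $|Z_{\lfloor S/2\rfloor}|\ge1/(2S)$, we have $|Z_t|=\Theta(1/S)$ up to any fixed multiple of $S$. Apply (14) from a large fixed multiple of $S$. Within one further rotation there is a time, at most $C_2S$ for an absolute constant $C_2$, at which $u_t>0>v_t$.

Let $\delta\in(0,1]$ be an absolute constant, chosen in step 3. Let $T_1$ be the first time with $u_t>0$ and $v_t\le\delta u_t/S$. Then $S\le T_1\le C_2S$.

We claim that $v_t>0$ for $1\le t\le T_1$. With $\mu=1/(S^2+1)$, we have $v_{t+1}=(1-\mu)\theta_tv_t-\mu u_t$. Inductively, this is positive if $u_t<0$. If $u_t\ge0$ and $t<T_1$, then $t\ge S$ and $u_t\le Sv_t/\delta$, so $v_{t+1}\ge(1-o(1))v_t>0$.

Minimality of $T_1$ and (16) now give $v_{T_1}=\delta u_{T_1}/S+O(S^{-2})$. Since $|Z_{T_1}|=\Theta(1/S)$, it follows that $u_{T_1}=\Theta(1)$.

Let $\varphi=\arctan N^{-1/2}$ and $T_2=T_1+\lceil\pi/(2\varphi)\rceil$. Then $T_2-T_1=o(S)$. By (16), for either $T\in\{T_1,T_2\}$, the slow mode increases strictly up to time $T$, and

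$$U:=u_T=\Theta(1),\qquad V:=v_T=(1+o(1))\delta U/S.$$

Set $g_1=a(1+U)$, with $T=T_1$ in the first system and $T=T_2$ in the second. Each system first reaches its wall exactly at time $T$.

*2) The collision.* During the next five steps, all velocities and $q_t$ are $O(V)$. The force is then $O(S^{-2}+V/N)=o(V)$, and $\theta_t=1-o(1)$. Put $y_l=(z_1^{T+l}-g_1)/(aV)$ and $\Phi(y)=y-y_+/2$. We have

$$y_{-1}=-1,\qquad y_0=0,\qquad y_{l+1}=\Phi(2y_l-y_{l-1})+o(1).$$

Hence $(y_1,\dots,y_5)=(\frac12,\frac12,\frac14,0,-\frac14)+o(1)$, and the overshoots are $O(V)=O(1/S)$.

At time $T'=T+5$, the first coordinate is strictly below the wall, and the velocity vector is $V(-a/4,-b)^T+o(V)$. Projecting onto $\mathbf u$ and $\mathbf q$,

$$u_{T'}=U+O(V),\qquad v_{T'}=-\big(\tfrac3{17}+o(1)\big)V,\qquad\hat Z_{T'}=-\big(\tfrac5{17}+o(1)\big)\mathrm iV.\tag{17}$$

*3) No second collision.* Continue from $T'$ while ignoring the walls. We show that this trajectory stays free, so that it is the true one.

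By (17) and (13), $|Z_t|^2\le(1+\delta^2)U^2/S^2$ for $t\ge T'$. Thus $u_{T'+l}\ge U/2$ for $0\le l\le S/4$. The product of the $\theta_t$ over this range is bounded below by a positive constant, since $T'\ge S$. So (12) and $v_{T'}<0$ give

$$v_{T'+l}\le-c\,lU/S^2\qquad(0\le l\le S/4).$$

On the same range, $1-\theta_t^2\ge c/S$. By (13), $|Z_t|^2$ falls by at least $c_1U^2/S^2$ over the range, where $c_1\in(0,1]$ does not depend on $\delta$. Choose $\delta^2=c_1/2$. Then $u_t$ decreases throughout the range, and afterwards $|u_t|\le U\sqrt{1-c_1/2}$.

Let $l_0=\lceil N^{0.55}\rceil$, so that $\sqrt N=o(l_0)$ and $l_0=o(S)$. For $T'\le t\le T'+l_0$, the slow velocity remains $-(3/17+o(1))V$ by (12). The fast velocity has magnitude at most $(5/17+o(1))V$ by (13). Since $3a>5b$, the coordinate $z_1^t=a(1+u_t)+bq_t$ decreases on this interval.

For later $t$, the preceding bounds give

$$u_t\le u_{T'+l_0}\le U-cVl_0,\qquad|q_t|\le\sqrt N|\hat Z_{T'}|=o(Vl_0).$$

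Hence $z_1^t<g_1$ for all $t\ge T'$. At all times $|u_t|\le\sqrt2$ and $q_t=o(1)$, which gives $z_1^t>-g_1$ and $|z_2^t|<1$. This proves property 1.

*4) The force.* If $t\le S/2$, then $u_{t'}\le-1/2$ on $I_t$. The force at $\bar{\mathbf z}$ has a component of size $\Omega(S^{-2})$ along $\mathbf u$, as required.

Let $C_1=C_2+1$ and $C_1S\le t\le N$. Then $I_t$ lies after both collisions. Apply (14) to the fast mode from time $T'$. Its relative error is $O(\sqrt N/S)=o(1)$, and $(1+1/N)^{-N/2}\ge e^{-1/2}$. By (17), for $t'\in I_t$,

$$q_{t'}=-\rho_{t'}\big(\sin(\varphi(t'-T'))+o(1)\big),\qquad\rho_{t'}\ge c\,\frac{\sqrt N}{S}\Big(\frac St\Big)^{3/2}.$$

The phases of the two systems differ by $\pi/2+o(1)$. In one of them, the sine has magnitude at least $1/\sqrt2-o(1)$ at time $t$. It changes by at most $\varphi\sqrt N/2\le1/2$ across $I_t$. In that system, $q_{t'}$ keeps one sign on $I_t$ and has magnitude at least $\rho_{t'}/5$. Averaging and multiplying by the eigenvalue $1/(N+1)$ gives a force of size $\Omega((S/N)^{1/2}t^{-3/2})$ along $\mathbf q$. ∎

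### E. Proof of Theorem 2

*1) The data.* Scaling the target and walls of a system scales its iterates. The matrix in step 2b acts as $\mathbf M$ on vectors $(\mathbf z,\mathbf z)$ and as $\mathbf E$ on vectors $(\mathbf z,-\mathbf z)$. It is therefore a valid matrix with diagonal $1/2$, and the new iterates are two copies of the old ones. The direct sum has $1+8(J+1)=d/4$ coordinates, the first of which stays at zero.

Overshoots in stage $j$ are $O(2^{-j}\Lambda N^{-3/5})$, while its walls are at least $2^{-j-1}\Lambda$. Moreover, $L\Lambda N^{-3/5}=dw_1N^{-3/5}\to0$, since $d=O(\log\log N)$. So Proposition 2 applies for large $N$. Each of the $2(J+1)$ duplicated systems fails to be free during at most five consecutive iterations. This gives at most $12(J+1)$ regroupings.

The walls decay geometrically over the stages, so $\|\boldsymbol\beta^*\|_1=O(\Lambda)$. The first quadruple gives $R\ge\Lambda$. Thus $K=\Theta(L\Lambda/w_1)=\Theta(d)$, and

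$$F^*=\frac{\|\mathbf w\|^2}{2L}+\mathbf w^T\boldsymbol\beta^*=O(w_1\Lambda).\tag{18}$$

*2) A large force at every time.* Fix $t$ and $\bar{\boldsymbol\beta}$ as in the theorem. Let $\bar{\mathbf z}$ be the same convex combination of the $\mathbf z^{t'}$, and put $\boldsymbol\xi=\mathbf M(\mathbf z^*-\bar{\mathbf z})$. We claim that some coordinate $i$ is free throughout $I_t$ and satisfies

$$|\xi_i|\ge c\,i\,\Lambda N^{-3/2}/\Gamma.\tag{19}$$

If $t\le S_0/2$, stage 0 provides $|\xi_i|\ge c\Lambda N^{-4/3}$ with $i\le9$.

Otherwise, note that $\Gamma^{2^J-1}\ge\sqrt N$, so $S_J=N^{3/5}$ and $t\ge C_1S_J$ for large $N$. Let $j\ge1$ be the smallest index with $t\ge C_1S_j$. Then $t\le C_1N\Gamma^{1-2^{j-1}}$. For $j=1$ this follows from $t\le N$. For $j\ge2$ it follows from $t<C_1S_{j-1}$ and $S_{j-1}>S_j\ge N^{3/5}$. By Proposition 3, stage $j$ has a coordinate, free throughout $I_t$, with

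$$|\xi_i|\ge c\,2^{-j}\Lambda\,\Gamma^{(1-2^j)/2}\big(N\Gamma^{1-2^{j-1}}\big)^{-3/2}=c\,\frac{\Lambda N^{-3/2}}{\Gamma}\,2^{-j}\Gamma^{2^{j-2}}.$$

Since $\Gamma\ge2$, we have $2^{-j}\Gamma^{2^{j-2}}\ge c(j+1)$. As $i\le9(j+1)$, (19) follows.

*3) Infeasibility of the residual.* Let $\boldsymbol\gamma=-\nabla f(\bar{\boldsymbol\beta})$. Averaging (5) shows that $\boldsymbol\gamma-\mathbf w$ vanishes on the first quadruple and equals $\frac12L\xi_i(1,-1,-1,1)$ on quadruple $i$.

If $\lambda_2>0$, it also sums to zero on every quadruple. One of its partial sums, ending at position $4i-3$ or $4i-1$, is then $L|\xi_i|/2$. If $\lambda_2=0$, one entry of $\boldsymbol\gamma$ equals $w_1+L|\xi_i|/2$. In both cases, (1) and (19) give

$$r^*(\boldsymbol\gamma)\ge1+\frac{L|\xi_i|}{8iw_1}\ge1+\kappa,\qquad\kappa:=c\,d\,N^{-3/2-2^{-J}}\le1.$$

*4) The dual value.* If $\boldsymbol\alpha=2s(\mathbf X\bar{\boldsymbol\beta}-\mathbf y)$ is feasible, then $r^*(s\boldsymbol\gamma)\le1$, and so $1-s\ge\kappa/2$. The Fenchel–Young inequality gives

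$$F^*-D(\boldsymbol\alpha)\ge r(\boldsymbol\beta^*)-s\boldsymbol\gamma^T\boldsymbol\beta^*.$$

Let $\boldsymbol\chi$ be the indicator of the first quadruple, and let $\boldsymbol\beta'=\boldsymbol\beta^*-\frac\Lambda2\boldsymbol\chi$. By Appendix C, $\boldsymbol\beta'\in\mathcal C$. Since $r$ is linear on $\mathcal C$ and $\boldsymbol\gamma^T\boldsymbol\chi=\mathbf w^T\boldsymbol\chi$,

$$F^*-D(\boldsymbol\alpha)\ge\big(r(\boldsymbol\beta')-s\boldsymbol\gamma^T\boldsymbol\beta'\big)+\frac\Lambda2(1-s)\,\mathbf w^T\boldsymbol\chi\ge\frac{\kappa w_1\Lambda}4.$$

The term in parentheses is nonnegative by feasibility. With (18) and $K=\Theta(d)$, this proves (7). Taking $\bar{\boldsymbol\beta}=\boldsymbol\beta^t$ and using $F(\boldsymbol\beta^t)\ge F^*$ proves (6). ∎

### F. Proof of Proposition 4

Direct expansion gives $\ell_t(\mathbf 0)=D(2(\mathbf X\hat{\boldsymbol\beta}^t-\mathbf y))$. Let $\bar{\boldsymbol\alpha}=2(\mathbf X\bar{\boldsymbol\beta}^N-\mathbf y)$. By (10) with $\mathbf x=\mathbf 0$ and concavity of $D$, we have $F(\boldsymbol\beta^N)\le D(\bar{\boldsymbol\alpha})$. Also,

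$$\mathbf X^T\bar{\boldsymbol\alpha}=-\tau_N^{-2}\Big(L\boldsymbol\psi_N+\sum_{t\le N}\tau_t\boldsymbol\zeta_t\Big).$$

By (9) and (11), its dual norm is at most $1+12K/N^2$. So $\boldsymbol\alpha(\bar{\boldsymbol\beta}^N)=s\bar{\boldsymbol\alpha}$ with $s\in(0,1]$ and $1-s\le12K/N^2$. Concavity and $D(\mathbf 0)=0$ give $D(s\bar{\boldsymbol\alpha})\ge sF(\boldsymbol\beta^N)$, as required. ∎
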